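\documentclass{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\e}{{\rm e}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\dg}{\mathop{\rm diag}}
\newcommand{\Ent}{\mathop{\rm Ent}}

\title{Metastability in a stochastic hybrid neural network: sharp escape times with two small parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fluctuations in the synaptic currents of a neural network are weak if the effective population size $N$ is large, or if the ratio $\epsilon$ of the spiking and synaptic time constants is small. Bressloff and Newby derived a formal expression for the mean escape time from a metastable state when $N=1$ and $\epsilon\to0$, and raised the question of how the two parameters interact. We prove an Eyring--Kramers law for their model, with prefactor and exponential limit distribution, in the joint limit $\epsilon/[N(1+\epsilon)]\to0$. For one population with a smooth, positive, bounded rate function of positive slope and three nondegenerate fixed points, the law is uniform over all $0<\epsilon<\infty$. Here nothing is assumed about optimal paths. We prove that the optimal path is unique and nondegenerate, and we express the barrier as the maximum of an explicit one-dimensional integral. It follows that the slow-synapse formula is asymptotically exact precisely when $N\epsilon\to0$, and the master equation formula precisely when $N/\epsilon\to0$. For any number of populations, the law holds as $\epsilon$ tends to any value in $[0,\infty]$ at which the mean-field equations are bistable and the optimal path is unique and nondegenerate.
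\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{METASTABILITY IN A HYBRID NEURAL NETWORK}{ESCAPE TIMES WITH TWO SMALL PARAMETERS}

\section{Introduction}

Cortical up and down states, working memory and perceptual rivalry are commonly modeled by bistable networks in which noise causes occasional switches. The time between switches depends exponentially on the noise strength. Two models that agree closely on typical fluctuations can therefore disagree by orders of magnitude on switching times, and one would like to know when a given reduction can be trusted.

Two reductions are in common use. The neural master equation \cite{Buice} treats synapses as instantaneous, and its escape rates for large population size $N$ were calculated by WKB methods in \cite{B10}. Bressloff and Newby \cite{BN} restored the synaptic dynamics, which gives a velocity jump process with a synaptic time constant $\tau$ and a spiking time constant $\tau_a$. They set the effective population size equal to one and let $\epsilon=\tau_a/\tau\to0$. By formal WKB and boundary layer expansions they obtained the mean time to reach the separatrix, including its prefactor, for one and two populations. They left open the problem in which both $\epsilon$ and $1/N$ are small, and the regime of fast synapses. The analogous dependence on a ratio of lifetimes arises in genetic switches, where the barrier has been computed numerically and in limiting cases \cite{AM,HTC}.

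Rigorous results for rapidly switching systems have mainly concerned the exponential order of probabilities \cite{Kifer09,FGR,BF,Popovic}. Sharp prefactors are known for reversible diffusions \cite{BEGK}, and for several irreversible processes with a Gibbs invariant measure \cite{LeeSeo,LRS}, including a one-dimensional velocity jump process \cite{Mon}. Without a Gibbs measure, the prefactor was derived formally in \cite{MS,BR}. Nectoux \cite{Nectoux} recently proved it for diffusions with additive noise whose drift has a smooth orthogonal decomposition with respect to a double-well potential. These sharp results do not cover the neural model. Its noise acts only through jumps in half of the variables, its invariant measure is unknown, and its equations are singular at both ends of the range of $\epsilon$.

In this paper we show that a single law covers all of these regimes. The relevant small parameter is
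\begin{equation}\label{h}
h=\frac{\tau_a}{N(\tau+\tau_a)}=\frac{\epsilon}{N(1+\epsilon)} .
\end{equation}
Consider one bistable population with a smooth increasing rate function $f$, low state $x_-$ and unstable state $x_*$ (assumption (B) of \S3). We prove that the switching time $T_+$ is asymptotically exponential and that
\begin{equation}\label{intro1}
\E T_+=(1+o(1))\,2\pi(\tau+\tau_a)\,\cC\,\e^{N\cE(\epsilon)}\qquad(h\to0),
\end{equation}
uniformly in $0<\epsilon<\infty$, where
\begin{equation}\label{intro2}
\cE(\epsilon)=\max_{b'\ge0,\ f\le b\le x}\ \int_{x_-}^{x_*}\frac1b\Big(\sqrt{b'(x-b)}+\sqrt{(b-f)/\epsilon}\,\Big)^2dx .
\end{equation}
The prefactor $\cC$ is a continuous function of $\epsilon\in[0,\infty]$ and is elementary at both ends. The one-population formula of \cite{BN} is the special case $N=1$, $\epsilon\to0$.

In \S2 we describe the model and state the escape law for any number of populations, under three conditions on deterministic objects (Theorem~\ref{thm:main}). In \S3 we verify these conditions for one population at every $\epsilon$, and derive (\ref{intro2}) and its consequences (Theorem~\ref{thm:one} and Corollary~\ref{cor}). Theorem~\ref{thm:main} is proved in \S4, which does not depend on \S3.

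We add three comments on scope and sources.
\medskip

\noindent(i) As in the escape calculations of \cite{BN}, spike counts are not capped. Our $N$ is the product of population size and counting window in that paper, and may be any positive number.
\medskip

\noindent(ii) For two or more populations, uniqueness and nondegeneracy of the optimal path are hypotheses. We have not checked them for the excitatory--inhibitory example in \cite{BN}. No smoothness of a quasipotential is assumed.
\medskip

\noindent(iii) Several devices are borrowed. Riccati equations along optimal paths appear in \cite{MS,GSV}, the collective coordinate for a translation mode in \cite{Langer}, and the error function at a saddle in \cite{BEGK}. We also use perturbed test functions \cite{FK}, the entropy approach to large deviations \cite{DE}, and the Gaussian description of exit from a saddle \cite{Kifer81,Bakhtin}. The variable $b$ is the Poisson mean of the Doi--Peliti representation \cite{Peliti}, and (\ref{intro2}) is similar in spirit to the principle for front speeds in \cite{BD}. The contributions here are the uniformity in both parameters and the solution of the one-population variational problem.

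\section{Stochastic network model and the escape law}

Consider $M$ populations with spike counts $n_\alpha\in\{0,1,\ldots\}$ and activities $A_\alpha=n_\alpha/N$. The synaptic currents are $U=WX$, where $W$ is the weight matrix and $X\in[0,\infty)^M$ is the filtered activity. The dynamics is
\begin{equation}\label{model}
\tau\dot X=A-X,\qquad
n_\alpha\to\begin{cases}n_\alpha+1&\text{at rate }Nf_\alpha(X)/\tau_a,\\ n_\alpha-1&\text{at rate }n_\alpha/\tau_a.\end{cases}
\end{equation}
In \cite{BN}, $f_\alpha(x)=F((Wx)_\alpha)$ for a sigmoid $F$. We allow any smooth bounded $f:\R^M\to(0,\infty)^M$. The generator of (\ref{model}) is denoted by $\cL$. Products, quotients and exponentials of vectors are taken componentwise.

\subsection{Mean-field equations}

Choose the unit of time so that $\tau+\tau_a=1$, and put
\[
\theta=\tau_a=\frac{\epsilon}{1+\epsilon},\qquad m=\tau\theta,\qquad h=\frac\theta N,\qquad Y=\tau X+\theta A,\qquad Z=(X,Y).
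\]
With $v(x)=f(x)-x$, the model reads
\begin{equation}\label{XY}
m\dot X=Y-X,\qquad dY=v(X)\,dt+d\cM .
\end{equation}
Here the $\cM_\alpha$ are orthogonal martingales with jumps $\pm h$ and $d\langle\cM_\alpha\rangle=h(f_\alpha(X)+A_\alpha)\,dt$. The fluctuations of $A$ need not be small. They will be controlled through the identity
\begin{equation}\label{intA}
\int_s^tA\,dt'=\int_s^tX\,dt'+\tau(X_t-X_s).
\end{equation}

We say that the \emph{noise is at most $u$} on an interval if $\cM$ oscillates by at most $u$ on each subinterval of length at most one. Freedman's inequality \cite{Freedman} states that a martingale with jumps at most $h$ rises by $u$, before its predictable variation exceeds $s$, with probability at most $\exp(-u^2/(2s+2hu))$. Suppose that $Z$ is stopped on leaving a bounded set. Then (\ref{intA}) gives
\begin{equation}\label{noise}
\PP(\text{the noise exceeds $u$ on }[0,t])\le C(1+t)\e^{-cu^2/h},\qquad u\le1 .
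\end{equation}
Throughout, $c$ and $C$ are positive constants independent of $\theta$ and $h$.

The mean-field equations are
\begin{equation}\label{MF}
m\dot x=y-x,\qquad \dot y=v(x).
\end{equation}
We use them for all $\theta\in[0,1]$. When $m=0$, the first equation means that $x$ is instantly set equal to $y$. Our first condition is bistability.
\medskip

\noindent(H1) \emph{Every solution of (\ref{MF}) converges to one of three hyperbolic equilibria $Z_i=(x_i,x_i)$, $i\in\{-,*,+\}$. The points $Z_\pm$ are stable. The point $Z_*$ has exactly one unstable eigenvalue $\lambda$, and the two branches of its unstable manifold lead to $Z_-$ and $Z_+$.}
\medskip

Let $\cD_\theta$ be the basin of $Z_-$, and let $\Gamma=\partial\cD_\theta$ be the separatrix. For a small fixed $\rho>0$, define
\[
T_\Gamma=\inf\{t:Z_t\notin\cD_\theta\},\qquad T_+=\inf\{t:|Z_t-Z_+|\le\rho\}.
\]

Two facts about (\ref{MF}) will be used repeatedly. First, linear estimates at the equilibria are uniform as $m\to0$. Indeed, $m$ times the Jacobian tends to a diagonalizable matrix with eigenvalues $0$ and $-1$. The Jacobian is therefore conjugate, with uniform bounds, to a matrix with diagonal blocks $Dv+O(m)$ and $-m^{-1}+O(1)$. So the stable semigroup and its total variation on $[t,\infty)$ are $O(\e^{-ct})$. Integration by parts then shows that noise of size $u$ changes the stable component by $O(u)$.

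Second, solutions of (\ref{XY}) depend continuously on the initial state, on $m\ge0$ and on $\cM$ in the uniform norm, locally uniformly in $t>0$. This follows from Gronwall's inequality, since $X$ is an exponential average of $X_0$ and the past of $Y$.

\subsection{Optimal paths}

A \emph{path} is an absolutely continuous function $x\ge0$ such that $a=x+\tau\dot x\ge0$ and $\theta a$ is absolutely continuous. Its state is $(x,\tau x+\theta a)$ and its action is $\int L\,dt$, where
\begin{equation}\label{Lag}
L=\sup_{p\in\R^M}\big\{p\cdot\theta\dot a-f(x)\cdot(\e^p-1)-a\cdot(\e^{-p}-1)\big\}.
\end{equation}
The first term is absent if $\theta=0$. With $z=\e^p$, the Hamiltonian is
\[
H=P\cdot(a-x)+f(x)\cdot(z-1)+a\cdot(1/z-1),
\]
and Hamilton's equations are
\begin{equation}\label{Ham}
\begin{aligned}
\tau\dot x&=a-x,&\qquad \theta\dot a&=f(x)z-a/z,\\
\tau\dot P&=P-Df(x)^T(z-1),&\theta\dot p&=1-1/z-P .
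\end{aligned}
\end{equation}
For $\theta\in\{0,1\}$ two of these equations are algebraic, and eliminating them leaves a Hamiltonian system in $\R^{2M}$. At $\theta=0$ its Hamiltonian is that of \cite{BN}, written in the variable $x$.

An \emph{instanton} is a solution $(\bar x,\bar a,P,p)$ of (\ref{Ham}) that tends to $(x_-,x_-,0,0)$ as $t\to-\infty$ and to $(x_*,x_*,0,0)$ as $t\to+\infty$. We write $\bar Z$ for its state. Along it $H=0$, and its accumulated action is
\[
S(t)=\int_{-\infty}^t(\tau P\cdot\dot{\bar x}+\theta p\cdot\dot{\bar a})\,dt',\qquad \Delta=S(\infty).
\]
The second condition says that the instanton is the unique optimal path.
\medskip

\noindent(H2) \emph{There is an instanton with the following property. Let $x_k$ be paths on compact intervals, with initial states tending to $Z_-$, final states tending to $Z_*$, and action at most $\Delta+o(1)$. Then, after time translations, the intervals exhaust $\R$ and $x_k\to\bar x$ locally uniformly.}
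\medskip

We describe a variation of the instanton by $\eta=\delta x$ and $\zeta=\theta\,\delta a+\tau\,\delta x/z$, and write $\xi=(\eta,\zeta)$. Define the following matrices along the instanton:
\begin{gather*}
\Lambda=\dg(\theta+\tau/z),\qquad B=\dg(z)Df(\bar x)-\dg\big((1+\tau\dot p)/z\big),\\
\Sigma=\dg(f(\bar x)z+\bar a/z),\qquad G=\sum_\alpha(z_\alpha-1)D^2f_\alpha(\bar x).
\end{gather*}
Then $\zeta\in H^1(\R)$ determines $\eta\in L^2$ and $w\in L^2$ through
\begin{equation}\label{lin}
m\dot\eta=\zeta-\Lambda\eta,\qquad \dot\zeta=B\eta+w .
\end{equation}
Equivalently, $w=\theta\,\delta\dot a+\delta a/z-z\,Df(\bar x)\eta$. Differentiating the Legendre transform (\ref{Lag}) twice shows that the second variation of the action is
\[
\cQ=\int_\R\big(w\cdot\Sigma^{-1}w-\eta\cdot G\eta\big)\,dt .
\]

\noindent(H3) \emph{$\cQ\ge0$, and $\cQ=0$ only if $\eta$ is a multiple of $\dot{\bar x}$.}
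\medskip

\begin{lemma}\label{lem:inst}
Assume (H1) at $\theta_0\in[0,1]$, and let an instanton be given there.

{\rm(a)} There are $r(t)=r_0\e^{-\lambda t}$ with $r_0>0$, and a vector $\ell$ with $Dv(x_*)^T\ell=(\lambda+m\lambda^2)\ell$ and $\sum_\alpha x_{*\alpha}\ell_\alpha^2=\lambda$, such that as $t\to+\infty$
\begin{equation}\label{tail}
p=r\big(\ell+O(\e^{-ct})\big),\quad \dot p=-\lambda r\big(\ell+O(\e^{-ct})\big),\quad \Delta-S=\tfrac12r^2\big(1+O(\e^{-ct})\big).
\end{equation}

{\rm(b)} If (H3) holds, the instanton continues to nearby $\theta\in[0,1]$, with any prescribed finite smoothness in $\theta$. The continued solutions and their time derivatives converge exponentially at $\pm\infty$. This convergence and (\ref{tail}) are uniform in $\theta$.
\end{lemma}

\begin{proof}
We begin with the continuation. If $\theta_0=0$, the variables $(a,p)$ are fast, with eigenvalues $\pm1/z_\alpha$. If $\theta_0=1$, the variables $(x,P)$ are fast, with eigenvalues $\pm1$. By Fenichel's theorem \cite{Fenichel}, a compact normally hyperbolic piece of the critical manifold persists as a locally invariant manifold. It is $C^k$ jointly with the parameter and contains the nearby equilibria. In these two cases we restrict (\ref{Ham}) to this manifold.

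In every case we now have a regular family of vector fields that conserve $H$, and the field at $\theta_0$ is Hamiltonian. The spectra at the two equilibria consist of the mean-field eigenvalues and their negatives. So the stable and unstable manifolds have half the dimension, and they lie in $\{H=0\}$. A vector tangent to both along the instanton gives a decaying Jacobi field, for which $\cQ=0$. By (H3) we can subtract a multiple of the translation mode to make $\eta=0$. Then $\Sigma\,\delta p=w=0$, and the field vanishes. The two manifolds are thus transverse within $\{H=0\}$, and their intersection persists. Uniform exponential convergence follows from hyperbolicity.

For (a), eliminate $P$ from (\ref{Ham}) to obtain
\[
m\ddot p-\dot p-Dv(x_*)^Tp=O(\e^{-ct})\,p .
\]
In the variables $(p,p-m\dot p)$ this is the time reversal of the linearization of (\ref{MF}) at $Z_*$, with an exponentially small perturbation. The unperturbed system has just one decaying mode. Variation of constants (Levinson's argument \cite[Chap.~3]{CL}) gives the formula for $p$, uniformly in $m$, with a nonzero coefficient unless $p\equiv0$. The latter is impossible, since no mean-field orbit leaves $Z_-$. Integrating the displayed equation from $+\infty$ gives the formula for $\dot p$. Finally, $\dot S=\frac12\sum_\alpha(f_\alpha+\bar a_\alpha)p_\alpha^2+O(|p|^3)$ gives the formula for $S$.
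\end{proof}

We write $\Delta(\theta)$ for the action of the continued instanton. Then $\Delta/h=N\cE(\epsilon)$, where $\cE=\int p\cdot d\bar a+\epsilon^{-1}\int P\cdot d\bar x$. The instanton is a stationary point of this integral among curves in $\{H=0\}$, so
\begin{equation}\label{env}
\frac{d(\epsilon\cE)}{d\epsilon}=\int p\cdot d\bar a,\qquad \frac{d\cE}{d(1/\epsilon)}=\int P\cdot d\bar x .
\end{equation}

\subsection{Prefactor and mean first passage time}

Choose the time origin and $\varphi\in C_c^\infty((0,1);\R^M)$ so that $\int\varphi\cdot\dot{\bar x}\,dt=1$. For nearby $\theta$, multiply $\varphi$ by a constant to keep this normalization. For small $\beta\ge0$ and $\gamma\in\R$, let
\begin{equation}\label{V}
V^\beta(t,\xi,\gamma)=\frac12\inf\Big\{\int_t^\infty\!\big(w\cdot\Sigma^{-1}w-\eta\cdot G\eta-\beta|\xi|^2\big)dt'+\Big(\gamma+\int_t^\infty\!\varphi\cdot\eta\,dt'\Big)^2\Big\}.
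\end{equation}
The infimum is over square integrable solutions of (\ref{lin}) that equal $\xi$ at time $t$. If $m=0$, only $\zeta(t)$ is prescribed. Lemma~\ref{lem:V} below shows that $V^\beta$ is a quadratic form and that the following quantities exist:
\begin{equation}\label{C}
\Theta(t)=\frac12\int_{-\infty}^t\tr(\Sigma V^0_{\zeta\zeta})\,dt',\qquad \cC(\theta)=\lim_{t\to\infty}r(t)\e^{\Theta(t)}\in(0,\infty).
\end{equation}

\begin{theorem}\label{thm:main}
Let $M\ge1$ and assume (H1)--(H3) at $\theta_0\in[0,1]$. Let $h\to0$ and $\theta\to\theta_0$, with $0<\theta<1$ and no relation between the two rates. Then, uniformly for initial states in compact subsets of $\cD_{\theta_0}$,
\begin{equation}\label{EK}
\E T_+\sim2\pi\,\cC(\theta_0)\,\e^{\Delta(\theta)/h},\qquad \E T_\Gamma\sim\pi\,\cC(\theta_0)\,\e^{\Delta(\theta)/h}.
\end{equation}
Each of the two times, divided by its mean, converges in law to a unit exponential variable.
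\end{theorem}

In particular, $\cC$ does not depend on $\varphi$ or on the time origin. The exponent in (\ref{EK}) must be evaluated at $\theta$ and not at $\theta_0$. For example, when $\theta_0=0$, equation (\ref{env}) gives
\[
\Delta(\theta)/h=N\Delta(0)/\epsilon+N\int p\cdot d\bar a\,\Big|_{\theta=0}+O(N\epsilon).
\]
At $N=1$ the middle term looks like part of the prefactor, but it grows with $N$.

\section{Metastable states in a one-population model}

In this section $M=1$, and we assume only the following.
\medskip

\noindent(B) \emph{The function $f$ is smooth, positive and bounded, with $f'>0$. The equation $f(x)=x$ has exactly three roots $x_-<x_*<x_+$, and $f'(x_\pm)<1<f'(x_*)$.}
\medskip

This includes the bistable sigmoid network of \cite{BN}. Condition (H1) holds for every $\theta$, because (\ref{MF}) is the damped motion $m\ddot x+\dot x=v(x)$ in a double well. We put $\lambda_-=1-f'(x_-)$, $\lambda_*=f'(x_*)-1$ and $z_0(x)=x/f(x)$.

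\subsection{Shape of the instanton}

Call an instanton \emph{positive} if $z>1$ along it. At $\theta=0$ and $\theta=1$, the equation $H=0$ gives explicit positive instantons. Both have $z=z_0(x)$, and their velocities are $\dot x=x(z_0-1)$ and $\dot x=x-f$, respectively. For other $\theta$ we use the variable $b=a/z$, and drop the bars.

\begin{lemma}\label{lem:shape}
Let $0<\theta<1$. Along a positive instanton, $f(x)<b<x<a$. Regarded as functions of $x\in(x_-,x_*)$, the variables $b$ and $z$ satisfy
\begin{equation}\label{bz}
\epsilon\,b'=\frac{(b-f)(x-b)}{(a-x)^2},\qquad \epsilon\,z'=\frac{(z-1)(fz-x)}{(a-x)^2}.
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{Ham}), $P$ is an average of future values of $f'(x)(z-1)$, so $P>0$. The equation $H=0$ reads
\begin{equation}\label{H0}
P(a-x)=(z-1)(b-f).
\end{equation}
At a zero of $a-x$ we therefore have $b=f$, $\dot x=0$ and $\theta\dot a=f(z-1)>0$. Thus $a-x$ is either always positive, or negative on an initial half-line. On such a half-line $a<x<x_-$ and $x<f(x)$. Hence $\dot a>0$ there, which gives $a>x_-$, a contradiction. So $a>x$ and $b>f$.

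Equations (\ref{Ham}) give $\theta\dot b=f-b+Pb$ and $\theta\dot z=z-1-Pz$. Substituting (\ref{H0}) yields (\ref{bz}). At a zero of $x-b$ we have $(x-b)'=1$. So $x-b$ is either always positive or initially negative. In the second case $b$ initially decreases from $x_-$ while $x$ increases, again a contradiction.
\end{proof}

\subsection{Variational formula for the barrier}

Let $\mathcal B$ be the set of $C^1$ functions $b$ on $(x_-,x_*)$ with $b'\ge0$ and $f\le b\le x$. Write $\Ent(a,b)=a\log(a/b)-a+b$. For $b\in\mathcal B$ and $0<\theta<1$, define
\[
\Phi_b(x,a)=\int_{x_-}^x\frac1{b(s)}\Big(\sqrt{\theta b'(s)(s-b(s))}+\sqrt{\tau(b(s)-f(s))}\Big)^2ds+\theta\Ent(a,b(x)).
\]
The last term is the rate function of a Poisson count with mean $Nb(x)$. At $p=\log(a/b)$, the expression in braces in (\ref{Lag}) equals $\theta\dot a\log(a/b)+(a-b)(b-f)/b$. Subtracting $d\Phi_b/dt$ leaves a perfect square. Hence any path with $x_-<x<x_*$ satisfies
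\begin{equation}\label{square}
L\ \ge\ \frac{d\Phi_b}{dt}+\frac1{\tau b}\Big(\sqrt{\theta b'}\,(a-x)-\sqrt{\tau(x-b)(b-f)}\Big)^2 ,
\end{equation}
with equality when $\log(a/b)$ is the maximizer in (\ref{Lag}). The integrated inequality also holds for paths that touch $a=0$. To see this, replace $\log a$ by $\log\max(a,\varsigma)$ and let $\varsigma\to0$.

\begin{proposition}\label{prop:one}
Assume (B). For every $\theta\in[0,1]$ there is a positive instanton, and it satisfies (H2) and (H3). For $0<\theta<1$ its action is $\theta\cE(\epsilon)$, where $\cE$ is the maximum (\ref{intro2}) over $\mathcal B$.
\end{proposition}

\begin{proof}
We first assume that a positive instanton exists at some $\theta\in(0,1)$, and denote its graph by $a=\hat a(x)$. Existence is proved last.

\emph{The action.} Integrate (\ref{square}) along the instanton. The entropy term vanishes at both ends, so $\Delta\ge\Phi_b(x_*,x_*)$ for every $b\in\mathcal B$. Now take the function $b$ of Lemma~\ref{lem:shape}. By (\ref{bz}) we have $b'>0$, and the square in (\ref{square}) becomes
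\[
D(x,a)=\frac{\epsilon\,b'(x)}{b(x)}\,(a-\hat a(x))^2 .
\]
On the instanton $D=0$ and $p=\log(a/b)$, so equality holds. This proves (\ref{intro2}).

\emph{Condition (H3).} For a compactly supported variation, (\ref{square}) gives
\[
\cQ\ge2\int\frac{\epsilon\,b'}{b}\big(\eta+\tau\dot\eta-\hat a'(\bar x)\eta\big)^2dt .
\]
By density and Fatou's lemma this holds for all variations. If $\cQ=0$, then $\eta$ solves a first-order linear equation that $\dot{\bar x}$ also solves.

\emph{Condition (H2).} Take paths as in (H2). Let $t''$ be the first time the $k$th path reaches a level that tends to $x_*$ from below as $k\to\infty$. Let $t'$ be the last earlier time at which $x=x_-$, or the initial time if there is none. Then $\Phi_b(t'')\ge\Delta-o(1)$.

We claim that the action before $t'$ is at least $\Phi_b(t')-o(1)$. This is clear if $t'$ is the initial time. Otherwise $a(t')\ge x_-$ and $\Phi_b(t')=\theta\Ent(a(t'),x_-)$. Consider the maximal interval ending at $t'$ on which $a>x_-$. There $\e^{t/\tau}(x-x_-)$ increases to zero, so $f(x)\le x_-$. The choice $p=\log(a/x_-)$ in (\ref{Lag}) then gives $L\ge\theta\frac d{dt}\Ent(a,x_-)$, which proves the claim.

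It follows that $\int_{t'}^{t''}D\,dt\to0$. Thus $\tau\dot x_k=\hat a(x_k)-x_k$, up to an error that tends to zero in $L^2$ while $x_k$ is in a compact subset of $(x_-,x_*)$. Translate time so that $t'<0<t''$ and $x_k(0)=\bar x(0)$. Gronwall's inequality gives (H2).

\emph{The endpoints.} For $\theta=0$ and $\theta=1$, take $p=\log z_0(x)$ in (\ref{Lag}). The expression in braces becomes the total derivative $(1-f/x)\dot x$ or $\dot x\log z_0$, respectively. The excess of $L$ over it is a convex function of $\dot x$ with a nondegenerate zero at the instanton velocity. Using this excess in place of $D$ proves (H3) and (H2) as above, with the velocity error now tending to zero locally in $L^1$.

\emph{Existence.} Consider the set of $\theta\in[0,1)$ that admit a positive instanton. It contains $0$. It is open by Lemma~\ref{lem:inst}: the continued instanton has $\ell>0$, so it ends in the quadrant $\{P>0,\ z>1\}$, and this quadrant is backward invariant under (\ref{Ham}).

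To show that the set is closed, let $\theta_k\to\theta\in(0,1)$. By (\ref{bz}), $z=z_0$ at a maximum of $z$. So $z$ is uniformly bounded, and hence so are $a=bz$ and $P$. Normalize by $x(0)=(x_-+x_*)/2$ and pass to a limit solution. It has $H=0$ and $z\ge1$, and $x$ and $b$ are nondecreasing with values in $[x_-,x_*]$. Hence $x,b,a,z,P$ converge at $\pm\infty$, and the limits are equilibria. At such an equilibrium $a=x$ and $fz=b$, so (\ref{H0}) forces $z=1$ and $f(x)=x$. The limit is therefore an instanton. It has $\ell>0$ because $z\ge1$, and so it is positive.
\end{proof}

\subsection{The prefactor in the two singular limits}

Let $\theta\in\{0,1\}$. In both cases the translation mode is $\zeta^0=\Lambda\dot{\bar x}=\bar x-f(\bar x)$, with $w=\Sigma\dot p$. For $\zeta=\zeta^0\upsilon$, Jacobi's identity reads
\[
w^2/\Sigma-G\eta^2=(\zeta^0\dot\upsilon)^2/\Sigma+\frac d{dt}\big(\dot p\,\zeta^0\upsilon^2\big).
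\]
Put $\vartheta(t)=\int_t^\infty\varphi\dot{\bar x}$ and $\Xi(t)=\int_t^\infty\vartheta^2\Sigma/(\zeta^0)^2$. Then $\int_t^\infty\varphi\eta=\vartheta(t)\upsilon(t)+\int_t^\infty\vartheta\dot\upsilon$. Minimizing (\ref{V}) over $\dot\upsilon$ gives
\[
V^0=-\frac{\dot p\,\zeta^2}{2\zeta^0}+\frac{(\gamma+\vartheta\zeta/\zeta^0)^2}{2(1+\Xi)},
\qquad\text{so that}\qquad
\dot\Theta=-\frac{\Sigma\dot p}{2\zeta^0}-\frac12\frac d{dt}\log(1+\Xi).
\]
For $\theta=0$ we have $\Sigma=2x$ and $\Sigma\dot p/2\zeta^0=\frac d{dt}\log(z-1)$. For $\theta=1$ we have $\Sigma=x+f$ and $\Sigma\dot p/2\zeta^0=\frac d{dt}\log((z-1)/\sqrt z)$.

As $t\to-\infty$, $\Xi\sim x_-/(\lambda_-(\zeta^0)^2)$ and $z-1\sim\zeta^0/x_-$. As $t\to+\infty$, $\Xi=0$ and $z-1\sim r\sqrt{\lambda_*/x_*}$. Substitution in (\ref{C}) yields
\begin{equation}\label{C01}
\cC(0)=\cC(1)=\sqrt{\frac{x_*}{x_-\lambda_-\lambda_*}} .
\end{equation}

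\subsection{Results}

We state the results in the original units of time. The process starts in a small fixed neighborhood of $Z_-$. Define
\begin{gather*}
\Phi_0=\int_{x_-}^{x_*}\Big(1-\frac1{z_0}\Big)dx,\qquad \Phi_\infty=\int_{x_-}^{x_*}\log z_0\,dx,\\
\cE_1=\int_{x_-}^{x_*}(z_0-1)\,dx,\qquad \cE_2=\frac16\int_{x_-}^{x_*}(z_0-1)^2(2z_0+1)\,dx .
\end{gather*}
All four numbers are positive. The first is the barrier found in \cite{BN}, and the second is the barrier of the master equation \cite{B10}.

\begin{theorem}\label{thm:one}
Assume (B), and let $h$ and $\cE$ be given by (\ref{h}) and (\ref{intro2}). As $h\to0$, uniformly in $0<\epsilon<\infty$,
\[
\E T_+\sim2\,\E T_\Gamma\sim2\pi(\tau+\tau_a)\,\cC\Big(\frac\epsilon{1+\epsilon}\Big)\e^{N\cE(\epsilon)},
\]
and both times are asymptotically exponential. The function $\cC$ is positive and continuous on $[0,1]$, with end values (\ref{C01}). The function $\cE$ is strictly decreasing, $\epsilon\cE$ is strictly increasing, and
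\begin{gather}
\max(\Phi_0/\epsilon,\Phi_\infty)\le\cE(\epsilon)\le\big(\sqrt{\Phi_0/\epsilon}+\sqrt{\Phi_\infty}\big)^2,\label{bounds}\\
\cE(\epsilon)=\Phi_0/\epsilon+\cE_1-\cE_2\,\epsilon+O(\epsilon^2)\quad(\epsilon\to0),\label{small}\\
\cE(\epsilon)=\Phi_\infty(1+1/\epsilon)+O(\epsilon^{-2})\quad(\epsilon\to\infty).\label{large}
\end{gather}
\end{theorem}

\begin{proof}
Every sequence of values of $\theta$ has a subsequence converging in $[0,1]$. So the escape law follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:one}. Continuity of $\cC$ is part of Lemma~\ref{lem:V}.

Monotonicity follows from (\ref{intro2}). It is strict because the maximizer found above has $b'>0$ and $f<b<x$. Integration by parts gives $\int b'(x-b)/b=\int\log(x/b)$. The choices $b=x$ and $b=f$ now give the lower bound in (\ref{bounds}), and Minkowski's inequality gives the upper bound.

For small $\epsilon$, the instanton is a separatrix of a smooth planar family on the slow manifold, with finite slope at both equilibria. So $b$ and $z$ are smooth in $(x,\epsilon)$ up to the endpoints. With $b_1=xz_0(z_0-1)$, equations (\ref{bz}) give
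\[
b=x-\epsilon b_1+O(\epsilon^2),\qquad z=z_0+\epsilon b_1z_0'+O(\epsilon^2).
\]
Therefore
\[
\int p\,da=\int(z-1)\,db=\cE_1+2\epsilon\int b_1z_0'\,dx+O(\epsilon^2).
\]
One more integration by parts shows that $\int b_1z_0'\,dx=-\cE_2$, and (\ref{env}) gives (\ref{small}). At $\theta=1$ we have $\int P\,dx=\int f'(z_0-1)\,dx=\Phi_\infty$, and (\ref{env}) gives (\ref{large}).
\end{proof}

The first passage time studied in \cite{BN} is $T_*=\inf\{t:X_t\ge x_*\}$.

\begin{corollary}\label{cor}
Assume (B) and let $h\to0$.

{\rm(a)} If $\epsilon\to0$, then
\begin{equation}\label{BN}
\E T_\Gamma\sim\pi\tau\sqrt{\frac{x_*}{x_-\lambda_-\lambda_*}}\ \exp\big(N\Phi_0/\epsilon+N\cE_1\big)
\end{equation}
holds if and only if $N\epsilon\to0$. In that case it also holds for $T_*$, provided that the initial activity satisfies $\epsilon A_0\to0$.

{\rm(b)} If $\epsilon\to\infty$, then the master equation formula $\E T_+\sim2\pi\tau_a\cC(1)\e^{N\Phi_\infty}$ holds if and only if $N/\epsilon\to0$.
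\end{corollary}

\begin{proof}
The two equivalences follow from (\ref{small}) and (\ref{large}). It remains to treat $T_*$, for which we use the scaled units. The quadrant $\{x\ge x_*,\ a\ge x_*\}$ is invariant under (\ref{MF}), so $T_\Gamma\le T_*\le T_+$.

For any fixed $\mu>0$ we have $\cL\e^{\mu\theta A/h}\le\e^{o(1)/h}$. Taking $\mu$ large shows that $\sup_{t\le T_+}\theta A_t\to0$ in probability. The state at time $T_\Gamma$ is bounded in probability by Lemma~\ref{lem:apriori}(a), so $X-Y\to0$ at that time. Bounded solutions of (\ref{MF}) satisfy $\dot y=v(y)+O(m+\e^{-t/m})$. Hence $y=x_*+O(m)$ on bounded parts of $\Gamma$. Moreover, $N\epsilon\to0$ means that $m=o(\sqrt h)$.

Apply the martingale central limit theorem \cite[Thm.~7.1.4]{EK} to (\ref{XY}), using (\ref{intA}). It shows that $(X_{T_\Gamma+t}-x_*)/\sqrt h$, $t>0$, converges to an unstable Ornstein--Uhlenbeck process started at zero. This process takes positive values immediately, so $\PP(T_*\le T_\Gamma+1)\to1$. The means converge because $T_+/\E T_+$ is uniformly integrable.
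\end{proof}

For $N=1$, (\ref{BN}) is the formula of \cite[\S3.4]{BN} in closed form. In the variable $x$, the solvability condition of that paper reduces to $\Phi_1'=z_0-1+1/x$, so its amplitude is $k(u_*)=(x_-/x_*)\e^{-\cE_1}$.

\section{Metastable states in a multipopulation model}

We now prove Theorem~\ref{thm:main}. All statements are made for $(\theta,h)$ sufficiently close to $(\theta_0,0)$. We first show that every escape follows some time translate of the instanton. We then compute the contribution of one translate, and finally integrate over translates.

Define the unstable coordinate at the saddle by
\[
\ell[\xi]=\ell\cdot(\zeta+m\lambda\eta),\qquad \xi=(\eta,\zeta)\in\R^{2M},
\]
and let $\Pi$ be the projection onto the stable subspace.

The instanton at $\theta_0$ lies in $\cD_{\theta_0}$. Otherwise it would meet the separatrix at a finite time $t$. Following (\ref{MF}) from there would give a path to $Z_*$ with action $S(t)<\Delta$, contrary to (H2).

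\subsection{Relaxation and passage near the saddle}

A \emph{forced solution} is a solution of (\ref{XY}) with a given function in place of $\cM$. By (\ref{Ham}) and (\ref{tail}), $\bar Z$ is a forced solution, and its forcing has rate $2x_*\ell\,r+O(\e^{-ct}r)$ for large $t$.

\begin{lemma}\label{lem:det}
Fix a bounded set of initial states. For every small $\delta>0$ there are $\delta\gg\delta_1\gg\delta_2>0$ such that forced solutions with noise at most $\delta_2$ have the following properties.

{\rm(a)} In bounded time the solution comes within $\delta_1$ of an equilibrium. If this is $Z_-$ and the noise is at most $u$, then a time $t$ later $|Z-Z_-|\le C(\delta_1\e^{-ct}+u)$.

{\rm(b)} Suppose that the solution starts within $\delta_1$ of $Z_*$ and later exits the ball of radius $\delta/2$ about $Z_*$. At the exit, $\pm\ell[Z-Z_*]\ge c\delta$ for one of the two signs. The solution then follows the unstable manifold to within $\delta_1$ of $Z_\pm$ in bounded time.

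{\rm(c)} Let $Z$ start within $\delta_1$ of $Z_*$, and let $Z^0$ be a forced solution that stays within $\delta_1$ of $Z_*$. Suppose that the difference of their forcings oscillates by at most $(1+j)u$ on $[j,j+1]$, $j\ge0$. Put ${\bf d}=Z-Z^0$. If $|\ell[{\bf d}_0]|\ge\max(|\Pi{\bf d}_0|,Cu)>0$, then $Z$ exits within time $C\log(1/|\ell[{\bf d}_0]|)$, with the sign of $\ell[{\bf d}_0]$.
\end{lemma}

\begin{proof}
Part (a) follows from (H1), compactness, continuous dependence and linear stability. For (b), let $\delta_1,\delta_2\to0$ and $\theta\to\theta_0$. Seen from the exit time, the solutions converge along subsequences to a mean-field orbit that stays near $Z_*$ for all negative times. This orbit is a branch of the unstable manifold. That proves (b), apart from matching the signs with $Z_\pm$.

For (c), note that until the exit, ${\bf d}$ solves the linearized equation with an error $O(\delta|{\bf d}|)$. Let $Q_t=\sup_{[0,t]}|\ell[{\bf d}]|$. Variation of constants for $\Pi{\bf d}$ gives $\sup_{[0,t]}|{\bf d}|\le C(Q_t+(1+t)u)$. Hence
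\[
\ell[{\bf d}_{j+s}]=\e^{\lambda s}\ell[{\bf d}_j]+O\big(\delta Q_{j+s}+(1+j)u\big),\qquad0\le s\le1 .
\]
By induction on $j$, $\ell[{\bf d}]$ keeps its sign and grows by at least a factor $\e^{\lambda/2}$ per step. This proves (c).

To match the signs, work at $\theta_0$. Take $Z^0=\bar Z$, and let $Z$ be the mean-field solution through $\bar Z(t)$. As $t\to\infty$,
\[
\ell[{\bf d}_{t+s}]/r(t)\to\e^{-\lambda s}-\e^{\lambda s},
\]
while the limit of $\Pi{\bf d}_{t+s}/r(t)$ is bounded in $s$. So (c) applies at a large fixed $s$, and the exit is negative. Since $\bar Z(t)\in\cD_{\theta_0}$, negative exits lead to $Z_-$.
\end{proof}

Let $T$ be the minimum of $T_+$ and the exit time from a large ball $\{|Z|\le K\}$. Put $t_1=\log^2h$.

\begin{lemma}\label{lem:apriori}
{\rm(a)} For bounded initial states and large $K$, the probability of leaving this ball before time $\e^{(\Delta+1)/h}$ tends to zero.

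{\rm(b)} The probability of staying within $\delta$ of $Z_*$ for a time $h^{-3}$ is at most $\e^{-c/h^2}$.

{\rm(c)} For $t\ge h^{-4}$ and $u\le1$, with $c$ independent of $\delta$,
\[
\PP\Big(T>t,\ \sup_{[t-2t_1,t]}|Z-Z_-|>u\Big)\le h^{-5}\e^{-cu^2/h}.
\]
\end{lemma}

\begin{proof}
(a) The function $\phi=\exp((Y_\alpha+\theta A_\alpha)/2h)$ satisfies
\[
\cL\phi\le h^{-1}\big[C-(X_\alpha+A_\alpha)/8\big]\phi\le\e^{C/h}.
\]
Optional stopping bounds $Y_\alpha$, and $X_\alpha\le\max(X_\alpha(0),\sup Y_\alpha)$.

(b) Suppose that the process stays for a time $h^{-1}$ with noise at most $u=\sqrt{ht_1}$. Integrating the stable component forward and the unstable component backward shows that $|Z-Z_*|\le Cu$ on the middle third of the interval. In this smaller ball $\ell[Z-Z_*]^2$ has drift at least $h\sum_\alpha\ell_\alpha^2f_\alpha-Cu^3\ge ch$. The mean sojourn there is thus $O(t_1)$. Together with (\ref{noise}), this shows that the probability of staying for a time $h^{-1}$ is $o(1)$. Now iterate using the Markov property.

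(c) We may assume that $u\ge\sqrt h$. Apply Lemma~\ref{lem:det}(a),(b) on $[t-h^{-4},t]$, with one fixed value of $\delta$. The event requires either noise larger than $cu$, or a sojourn of length $h^{-3}$ near the saddle. These have been bounded in (\ref{noise}) and in part (b).
\end{proof}

\subsection{Localization near the instanton}

Fix a large $t_0$ and a small $\delta'$. Let $C_1$ exceed $1+\sup|\dot{\bar Z}|$ for all $\theta$ near $\theta_0$. We say that the process \emph{tracks} the instanton at $s\in\delta'{\mathbb Z}$ if
\[
|Z_{s+t}-\bar Z(t)|\le C_1\delta'\qquad\text{for }|t|\le t_0+1 .
\]
Let ${\mathcal K}_j$ be the set of states at distance more than $1/j$ from the complement of $\cD_{\theta_0}$. Given $t_3$, call a time $t\le T$ an \emph{attempt} if $|Z_t|\le K$, $Z_t\notin{\mathcal K}_j$, and $Z\in{\mathcal K}_j$ on $[t-t_3,t)$. The attempt is \emph{tracked} if $[t-t_3,t]$ contains a tracking interval.

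\begin{lemma}\label{lem:LD}
For every large $j$ there is $t_3$ such that any given unit interval contains an untracked attempt with probability at most $\e^{-(\Delta(\theta_0)+1/j)/h}$.
\end{lemma}

\begin{proof}
Write $\Delta_0=\Delta(\theta_0)$. Taking small constant $p$ in (\ref{Lag}) shows that a bounded path with small action $\varsigma$ is a forced solution with noise $O(\sqrt\varsigma)$. A long path with bounded action has a long piece with small action. We can therefore choose $t_3$ with the following property at $\theta_0$. Every path of duration $t_3-1$ in ${\mathcal K}_{2j}\cap\{|Z|\le K+1\}$, with action at most $\Delta_0+3$, passes within $1/j$ of $Z_-$.

Suppose that the bound fails along a sequence of $(\theta,h)$. Condition on a suitable initial state and on the offending event, in a window of length $t_3+1$. Under the conditioned law the upward and downward jumps have intensities $\mu^\pm_\alpha/h$. The relative entropy of this law is minus the logarithm of the probability of the event. The likelihood formula for point processes \cite{Jacod} therefore gives
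\[
\widetilde\E\int\sum_\alpha\big[\Ent(\mu_\alpha^+,f_\alpha(X))+\Ent(\mu^-_\alpha,A_\alpha)\big]dt\le\Delta_0+1/j,
\]
where the integral runs up to the attempt. With (\ref{intA}) this bounds $\widetilde\E\int\mu^\pm$. So the martingale $\theta(A_t-A_0)-\int_0^t(\mu^+-\mu^-)$ tends uniformly to zero in probability.

By Markov's inequality we can select, for each $h$, a sample path in the event on which this martingale is $o(1)$ and the entropy integral is at most $\Delta_0+2/j$. Since $\Ent(\mu,b)\ge p\mu-b(\e^p-1)$, the selected paths satisfy
\begin{equation}\label{dual}
\int p\cdot\theta\,dA-\int\big[f(X)\cdot(\e^p-1)+A\cdot(\e^{-p}-1)\big]dt\le\Delta_0+2/j+o(1).
\end{equation}
This is uniform over step functions $p$ with bounded values and a bounded number of steps. We restrict attention to the last $t_3-1$ units of time before the attempt.

If $\theta_0>0$, then $A$ is bounded and both $\mu^\pm$ are uniformly integrable. A subsequence of the selected paths converges uniformly to a path for $\theta_0$. Taking the supremum over $p$ in (\ref{dual}) shows that its action is at most $\Delta_0+2/j$.

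If $\theta_0=0$, then $\mu^+$ is still uniformly integrable, which controls the upward increments of $\theta A$. Also $\int\theta A\to0$ by (\ref{intA}). Hence $\theta A\to0$ uniformly on the restricted interval, and the first term of (\ref{dual}) is $o(1)$. Cut the interval into a bounded number of pieces, on each of which $\int(1+|A|)\le\varsigma$. Let $a$ be the average of $A$ on each piece, and solve $\dot x=a-x$ with the same initial value as $X$. Then $|x-X|\le C\varsigma+o(1)$.

Restricting (\ref{Lag}) to $\e^{|p_\alpha|}\le\varsigma^{-1/2}$ lowers the action of $x$ by $O(\sqrt\varsigma)$. For such $p$, freezing the argument of $f$ on each piece also costs $O(\sqrt\varsigma)+o(1)$. By (\ref{dual}), the action of $x$ is at most $\Delta_0+3/j$ when $\varsigma$ is small.

In both cases we obtain a path for $\theta_0$, with action at most $\Delta_0+3/j$, that is as close as we wish to a sample path with an untracked attempt. Discard its part before it comes within $1/j$ of $Z_-$.

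Now suppose that this happens for infinitely many $j$. Along a subsequence the final states converge to a point of the separatrix, whose orbit tends to $Z_*$. Extend the paths by (\ref{MF}), for times that grow so slowly that the extensions approach the separatrix uniformly. By (H2), translates of the $x$ components converge to $\bar x$. So do the full states, since $y=x$ if $\theta_0=0$, and bounded paths with bounded action are equicontinuous if $\theta_0>0$. As $\bar Z$ lies in $\cD_{\theta_0}$, the extensions recede to time $+\infty$. For large $j$ the attempt is therefore tracked, a contradiction.
\end{proof}

\subsection{WKB test functions along the instanton}

We first collect the properties of the quadratic forms (\ref{V}).

\begin{lemma}\label{lem:V}
The following hold uniformly for $\theta$ near $\theta_0$ and small $\beta\ge0$.

{\rm(a)} $V^\beta$ is a quadratic form in $(\xi,\gamma)$ whose coefficients are bounded and Lipschitz in $\beta$. For $t\ge1$, $V^\beta-\gamma^2/2$ does not depend on $\gamma$. For $m>0$, $V=V^\beta$ solves
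\begin{equation}\label{Ric}
\partial_tV+V_\eta\cdot\frac{\zeta-\Lambda\eta}m+V_\zeta\cdot B\eta+V_\gamma\,\varphi\cdot\eta=\frac12V_\zeta\cdot\Sigma V_\zeta+\frac12\eta\cdot G\eta+\frac\beta2|\xi|^2,
\end{equation}
and the coefficients of $\partial_tV$ and of $m^{-1}V_\eta$ are bounded.

{\rm(b)} If $\beta<\beta'$ are small and $|\eta|+|\gamma|\le C|\zeta|$, then $V^\beta-V^{\beta'}\ge c(\beta'-\beta)|\zeta|^2$.

{\rm(c)} For $t\le0$, $V^0(t,\xi,0)=O(\e^{-c|t|}|\xi|^2)$. For $t\ge1$,
\[
V^0=\tfrac12\gamma^2+\tfrac12\ell[\xi]^2+O(\e^{-ct}|\xi|^2).
\]

{\rm(d)} The limit in (\ref{C}) exists uniformly and is continuous in $\theta$.
\end{lemma}

\begin{proof}
Regard $\cQ+(\int\varphi\cdot\eta)^2$ as a form in $\zeta\in H^1(\R)$. At $\theta_0$, hyperbolicity at both ends gives $\|\zeta\|_{H^1}\le C(\|w\|_2+\|\xi\|_{L^2(-C,C)})$. The term containing $G$ is compact, and the form is positive definite by (H3). It is therefore coercive. It also depends continuously on $\theta$ in operator norm. At $m=0$ this follows from
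\begin{equation}\label{filter}
\|\eta-\Lambda^{-1}\zeta\|_{L^2(t,\infty)}\le C\sqrt m\,\big(\|\zeta\|_{H^1(t,\infty)}+|\eta(t)|\big),
\end{equation}
which is immediate from (\ref{lin}). So coercivity is uniform for $\theta$ near $\theta_0$ and small $\beta$.

Two competitors in (\ref{V}) differ by a function that extends by zero to the whole line. Compare the minimizer with the competitor whose $\zeta$ decreases linearly to zero in unit time. Coercivity shows that the minimizer exists, is linear in $(\xi,\gamma)$, and has $\|\zeta\|_{H^1}\le C(|\xi|+|\gamma|)$. This gives the bounds on $V^\beta$, and dynamic programming gives (\ref{Ric}). Part (b) follows by inserting the minimizer for $\beta$ into the problem for $\beta'$ and using $|\zeta(t)|^2\le2\|\zeta\|_2\|\dot\zeta\|_2$.

The second derivatives of (\ref{Ric}) give
\begin{gather*}
m\dot V_{\eta\eta}=\Lambda V_{\eta\eta}+V_{\eta\eta}\Lambda+O(m),\qquad m\dot V_{\eta\zeta}=\Lambda V_{\eta\zeta}-V_{\eta\eta}+O(m),\\
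m\dot V_{\eta\gamma}=\Lambda V_{\eta\gamma}+O(m).
\end{gather*}
Since $\Lambda\ge c$, bounded solutions of these equations are $O(m)$. Then (\ref{Ric}) bounds $\partial_tV$, which completes (a).

For $t\le0$, use the competitor whose $\zeta$ is the second component of the solution of (\ref{MF}) linearized at $Z_-$. For it, $\|w\|_2$, $\|G\eta\|_2$ and $\int\varphi\cdot\eta$ are $O(\e^{-c|t|}|\xi|)$. Coercivity then gives the first part of (c).

For $t\ge1$, the problem differs by $O(\e^{-ct})$ from the one with the constant coefficients of the saddle. There $G=0$, and square integrability is equivalent to $\ell[\xi]+\int_0^\infty\e^{-\lambda s}\ell\cdot w\,ds=0$. Since $\ell\cdot\Sigma\ell=2\lambda$ at the saddle, the minimal cost is $\frac12\ell[\xi]^2$. This proves (c). It follows that $\dot\Theta$ tends exponentially to $0$ at $-\infty$ and to $\lambda$ at $+\infty$. By (\ref{filter}), $V^0_{\zeta\zeta}(t)$ is continuous in $\theta$, so dominated convergence gives (d).
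\end{proof}

From now on $\xi=(\eta,\zeta)$ and $\gamma$ denote the deviations of the process:
\[
\eta=X-\bar x,\qquad\zeta=\theta(A-\bar a)+\tau\eta/z,\qquad\gamma=\int_{-\infty}^t\varphi\cdot\eta\,dt' .
\]
Then $|\xi|$ is comparable to $|Z-\bar Z|$, and
\begin{equation}\label{etadot}
m\dot\eta=\zeta-\Lambda\eta,\qquad \tau\dot\eta=A-\bar a-\eta .
\end{equation}
In particular, $|\eta|$ is bounded by its initial value plus $C\sup|\zeta|$. For a phase $\Psi$, put
\[
\cH\Psi=h\,\e^{-\Psi/h}\big(\partial_t+\varphi\cdot\eta\,\partial_\gamma+\cL\big)\e^{\Psi/h}.
\]
Then $\exp\{h^{-1}(\Psi-\int\cH\Psi\,dt)\}$ is a local martingale.

Let $\Psi_{\rm lin}=S+\tau P\cdot\eta+\theta p\cdot(A-\bar a)$. Equations (\ref{Ham}) and $H=0$ give the exact identity
\begin{equation}\label{Hlin}
\cH\Psi_{\rm lin}=(z-1)\cdot\big[f(X)-f(\bar x)-Df(\bar x)\eta\big]=\tfrac12\eta\cdot G\eta+O(|\eta|^3).
\end{equation}
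We add the quadratic phase $-V^\beta$, together with a cubic term that removes the fluctuations of $A$. With $V=V^\beta$, set
\begin{gather*}
g_\alpha=\tfrac12\big(V_{\zeta_\alpha}^2-hV_{\zeta_\alpha\zeta_\alpha}\big),\qquad g=|V_\zeta|^2+h,\\
\chi=-\tau\sum_\alpha\eta_\alpha\big(g_\alpha/z_\alpha+\iota g\big),\qquad \Psi^\beta=\Psi_{\rm lin}-V^\beta+\chi .
\end{gather*}
Here $\iota=0$ if $\beta=0$, and $\iota=\sqrt\delta$ if $\beta>0$. Let $\varrho=|\xi|+|\gamma|1_{\{t\le1\}}+\sqrt h$, so that $g=O(\varrho^2)$ and $\chi=O(\varrho^3)$.

\begin{lemma}\label{lem:gen}
For $\varrho\le1$,
\begin{equation}\label{HPsi}
\cH\Psi^\beta=-\frac\beta2|\xi|^2-\frac h2\tr(\Sigma V^\beta_{\zeta\zeta})-\iota g\sum_\alpha(A_\alpha-\bar a_\alpha)+O\big(\varrho^3+\varrho g|A|\big).
\end{equation}
With $q=\ell[Z-\bar Z]-r$, we also have, for $t\ge1$,
\begin{equation}\label{end}
\Psi_{\rm lin}-V^0=\Delta-\tfrac12\gamma^2-\tfrac12q^2+O\big(\e^{-ct}(r+|\xi|)^2\big).
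\end{equation}
\end{lemma}

\begin{proof}
Write $\psi=-V+\chi$, as a function of $(t,\eta,\zeta,\gamma)$. A direct computation gives
\begin{align*}
\cH\Psi^\beta={}&\cH\Psi_{\rm lin}+\partial_t\psi+\psi_\gamma\,\varphi\cdot\eta+\psi_\eta\cdot\dot\eta+\psi_\zeta\cdot\big(B\eta+O(|\eta|^2)\big)\\
&+\sum_\alpha\big(f_\alpha(X)z_\alpha J_\alpha^++A_\alpha J_\alpha^-/z_\alpha\big),
\end{align*}
where, since $\psi$ is quadratic in $\zeta$,
\[
J^\pm_\alpha=\exp\big(\pm\psi_{\zeta_\alpha}+\tfrac h2\psi_{\zeta_\alpha\zeta_\alpha}\big)-1\mp\psi_{\zeta_\alpha}=g_\alpha+O(\varrho g).
\]
The definition of $\zeta$ is what makes $A$ cancel from the coefficient of $\psi_\zeta$. By (\ref{etadot}) and $V_{\zeta\eta}=O(m)$,
\[
\chi_\eta\cdot\dot\eta=-\sum_\alpha(A_\alpha-\bar a_\alpha)(g_\alpha/z_\alpha+\iota g)+O(\varrho^3).
\]
This replaces $A_\alpha g_\alpha$ by $\bar a_\alpha g_\alpha$ in the jump terms. All other derivatives of $\chi$ contribute $O(\varrho^3)$. Now (\ref{Hlin}) and (\ref{Ric}) give (\ref{HPsi}).

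For (\ref{end}), note that $\Psi_{\rm lin}-S=p\cdot\zeta+\tau(P-p/z)\cdot\eta$ and $P-p/z=-\theta\dot p+O(|p|^2)$. By (\ref{tail}), this difference equals $r\,\ell[\xi]+O(\e^{-ct}r|\xi|)$. Also $\xi=Z-\bar Z+O(r|\xi|)$. It remains to use (\ref{tail}) for $S$ and Lemma~\ref{lem:V}(c) for $V^0$.
\end{proof}

\subsection{Boundary layer at the saddle}

Fix a small exponent $\kappa>0$. Put $R=h^{-2\kappa}$, and define $t_2$ by $r(t_2)=\sqrt h\,R$. Then $t_2=O(|\log h|)$ and $\e^{-t_2}\le h^c$, with $c$ independent of $\kappa\le1/8$. Let \emph{success} be the event that $t_0<T=T_+\le h^{-4}$ and $|Z-Z_-|>\delta$ on $[t_0,T]$.

\begin{lemma}\label{lem:layer}
Suppose that $T>t_2$ and that $|\xi|\le Ch^{1/2-\kappa}$ on $[t_0,t_2]$. Then the conditional probability of success, given the past at time $t_2$, is
\[
(1+o(1))\,\frac{\e^{-q(t_2)^2/2h}}{\sqrt{2\pi}\,R}.
\]
\end{lemma}

\begin{proof}
Stop the process when $|q|$ or $|\Pi(Z-\bar Z)|$ reaches $\sqrt hR^2$, or at time $t_2+R^8$. Until then,
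\[
dq=\big(\lambda q+O(h^{1/2+c}R^4)\big)dt+\ell\cdot d\cM .
\]
Let $\cN$ be the standard normal distribution function, and put
\[
\phi=\cN(q/\sqrt h)-\frac\tau2\,\cN''(q/\sqrt h)\sum_\alpha\ell_\alpha^2\eta_\alpha .
\]
In the stopped region $|\cN^{(i)}|\le CR^{2i}\cN$. Expand the jumps to second order. By (\ref{etadot}), the second term of $\phi$ replaces $A$ by $\bar a$ in the variance of $q$. The leading terms then cancel, because $\cN''(s)=-s\cN'(s)$ and $\sum_\alpha2x_{*\alpha}\ell_\alpha^2=2\lambda$. We are left with
\[
|(\partial_t+\cL)\phi|\le C(1+|A|)h^cR^{10}\phi .
\]
By (\ref{intA}), the factor multiplying $\phi$ has time integral $O(h^cR^{18})$, which tends to zero for small $\kappa$. So the mean of $\phi$ at the stopping time is $(1+o(1))\cN(q(t_2)/\sqrt h)$.

The drift of $q^2$ is at least $ch$, so the mean time to reach the spatial boundary from any point is $O(R^4)$. The time limit is therefore reached with probability at most $\e^{-cR^4}$. Outside an event of probability $\e^{-cR^3}$, the noise is at most $\sqrt hR^{3/2}$ for a time $h^{-1}$. Then $|\Pi(Z-\bar Z)|\le C\sqrt hR^{3/2}$, and the process stops with $|q|\ge\sqrt hR^2$.

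By Lemma~\ref{lem:det}(b),(c) with $Z^0=\bar Z$, success then occurs exactly when $q>0$ at the stopping time. In that case $\phi=1+o(1)$, and otherwise $\phi\le\e^{-cR^4}$. Finally, $q(t_2)/\sqrt h\sim-R$. So the exceptional probabilities are negligible, and the Gaussian tail formula completes the proof.
\end{proof}

\subsection{Escape rate}

For a time $s$, apply the preceding definitions to the shifted process $Z_{s+t}$, with $T-s$ in place of $T$. Put
\[
\gamma(s)=\int\varphi(t)\cdot(X_{s+t}-\bar x(t))\,dt,\qquad \omega_s=\frac{\e^{-\gamma(s)^2/2h}}{\sqrt{2\pi h}},\qquad \nu=\frac{\e^{-\Delta(\theta)/h}}{2\pi\cC(\theta_0)} .
\]
The weight $\omega_s$ selects the time translate of the instanton that the process follows. We use a narrow event $\mathsf E_s$ and a wide event $\mathsf F_s$, both described in shifted time.
\begin{itemize}
\item $\mathsf E_s$: success occurs, $|Z_{-t_1}-Z_-|\le h^{(1-\kappa)/2}$, and $|\zeta|<h^{1/2-\kappa}$ on $[-t_1,t_2]$.
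\item $\mathsf F_s$: success occurs, $q(t_0)<0$, the time $\sigma=\inf\{t\ge t_0:q\ge0\}$ is finite, and $|Z-\bar Z|\le\delta$ on $[-t_1,\sigma]$.
\end{itemize}
The constants are chosen in the following order: $\beta$ small, then $\delta\ll\beta^2$, then $\delta_1$ and $\delta_2$, then $t_0$ large, then $\delta'$ small, and finally $j$ and $t_3$.

\begin{proposition}\label{prop:rate}
Uniformly in $s\ge2h^{-4}$,
\[
\E[\omega_s;\mathsf F_s\setminus\mathsf E_s]=o(\nu),\qquad \E[\omega_s;\mathsf E_s]=\nu\big(\PP(T>s-t_1)+o(1)\big).
\]
\end{proposition}

\begin{proof}
Condition on the past at shifted time $-t_1$, and put $u_0=|\xi(-t_1)|+\sqrt h$.

\emph{A supermartingale bound.} In the tube $|Z-\bar Z|\le\delta$, the term $-\iota g\sum_\alpha A_\alpha$ in (\ref{HPsi}) absorbs the error containing $|A|$. For $\beta'\in\{\beta,2\beta\}$ this gives
\[
\cH\Psi^{\beta'}\le-\frac\beta2|\xi|^2-\frac h2\tr(\Sigma V^{\beta'}_{\zeta\zeta})+C\sqrt\delta\,\varrho^2 .
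\]
By Lemma~\ref{lem:V}, the trace is bounded, and it is at least $\lambda$ for $t\ge C$. Also $\gamma^2\le C\int_0^t|\eta|^2$ for $0\le t\le1$. So the integral of the right side from $-t_1$ to any later time is at most $Cht_1$, even if $\beta'$ changes along the way. Initially, $\Psi^{\beta'}\le C\beta u_0^2$.

Let $\sigma'\le\sigma''$ be stopping times no later than the exit from the tube. Use $\Psi^{2\beta}$ until $\sigma'$ and $\Psi^\beta$ afterwards. Then
\begin{equation}\label{super}
\E\Big[\exp\frac{\Psi^\beta(\sigma'')+(\Psi^{2\beta}-\Psi^\beta)(\sigma')}h;\ \sigma''<\infty\Big]\le\exp\Big(\frac{C\beta u_0^2}h+Ct_1\Big).
\end{equation}
Using $\Psi^\beta$ throughout gives the same bound without the term at $\sigma'$.

\emph{The wide event.} Split $\mathsf F_s$ according to the value $u=2^iu_0$, $i\ge0$, for which
\[
u\le\max\Big(u_0,\sup_{[-t_1,\sigma]}|\zeta|\Big)<2u .
\]
On such a part, $|\xi|+|\gamma|\le Cu\le C\delta$ up to time $\sigma$. At time $\sigma$ we have $q=O(h)$, and hence $r(\sigma)\le Cu$. Since $V^\beta\le V^0$ and $\e^{-ct_0}\le\delta$, equation (\ref{end}) gives
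\[
\Psi^\beta(\sigma)\ge\Delta-\tfrac12\gamma^2-C\delta u^2 .
\]
If $i\ge1$, let $\sigma'$ be the first time that $|\zeta|\ge u$. Lemma~\ref{lem:V}(b) gives $(\Psi^{2\beta}-\Psi^\beta)(\sigma')\ge c\beta u^2$. If $i=0$, use (\ref{super}) without this term. In both cases, this part of $\mathsf F_s$ contributes at most
\begin{equation}\label{dyadic}
\nu\exp\big\{h^{-1}(-c\beta u^2+C\beta u_0^2)+Ct_1\big\}
\end{equation}
to the conditional mean of $\omega_s$. There are $O(|\log h|)$ parts.

Suppose that $|Z_{-t_1}-Z_-|\le h^{(1-\kappa)/2}$. On $\mathsf F_s\setminus\mathsf E_s$ we must then have $2u\ge h^{1/2-\kappa}$. Otherwise $r(\sigma)\le Cu$ would force $\sigma>t_2$, and $\mathsf E_s$ would hold. So (\ref{dyadic}) is at most $\nu\exp(-c\beta h^{-2\kappa})$. For the remaining initial states, integrate (\ref{dyadic}) against the tail bound of Lemma~\ref{lem:apriori}(c). Since $\beta$ is small, the result is at most $\nu\exp(-ch^{-\kappa})$. This proves the first assertion.

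\emph{The narrow event.} Assume that $|Z_{-t_1}-Z_-|\le h^{(1-\kappa)/2}$ and that $T$ has not yet occurred. Let $\sigma_1$ be the minimum of $t_2$ and the first time that $|\zeta|\ge h^{1/2-\kappa}$. By (\ref{intA}), the error in (\ref{HPsi}) has integral $O(t_1h^{3/2-3\kappa})=o(h)$ up to $\sigma_1$. Also $\Psi^0(-t_1)=o(h)$ and $\Theta(-t_1)=o(1)$. The stopped local martingale is bounded for each $(\theta,h)$, so
\[
\E\exp\big\{\Psi^0(\sigma_1)/h+\Theta(\sigma_1)\big\}=1+o(1).
\]
If $|\zeta(\sigma_1)|\ge h^{1/2-\kappa}$, then $\Psi^0\le\Psi^\beta-c\beta h^{1-2\kappa}$ at $\sigma_1$, by Lemma~\ref{lem:V}(b). By (\ref{super}), this event contributes $o(1)$. On its complement $\sigma_1=t_2$, and the error in (\ref{end}) is $O(h^{1+c}R^2)=o(h)$. Hence
\[
\E\big[\e^{-(\gamma^2+q(t_2)^2)/2h};\ |\zeta|<h^{1/2-\kappa}\text{ on }[-t_1,t_2]\big]\sim\e^{-\Delta/h-\Theta(t_2)} .
\]
By Lemma~\ref{lem:layer}, the conditional mean of $\omega_s1_{\mathsf E_s}$ is asymptotic to
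\[
\frac{\e^{-\Delta/h}}{2\pi\,r(t_2)\e^{\Theta(t_2)}}\sim\nu .
\]
By Lemma~\ref{lem:apriori}(c), the event on which we conditioned has probability $\PP(T>s-t_1)+o(1)$.
\end{proof}

\subsection{First passage times}

We now complete the proof of Theorem~\ref{thm:main}. Fix $t>0$. Integrals over $s$ are taken on $[2h^{-4},t/\nu]$. The normalization of $\varphi$ gives
\begin{equation}\label{gam}
\gamma'(s)=-\int\dot\varphi(t')\cdot X_{s+t'}\,dt'=1+O\Big(\sup_{0\le t'\le1}|X_{s+t'}-\bar x(t')|\Big).
\end{equation}

\emph{An escape is counted at most once.} Suppose that $\mathsf E_s$ and $\mathsf E_{s'}$ both hold, with $s<s'$. The process is near $Z_-$ at time $s'-t_1<T$, so success at $s$ forces $s'-t_1<s+t_0$. Thus $s+t_2$ lies in both windows, and $\bar Z(t_2+s-s')\to Z_*$. Hence $t_2+s-s'\to\infty$.

For each fixed $t'$, the time $s'+t'$ therefore lies in both windows, and $\bar x(t'+s'-s)-\bar x(t')\to0$. This forces $s'-s\to0$. All such $s$ thus lie in one short interval, on which $\gamma'=1+o(1)$. Consequently
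\begin{equation}\label{upper}
\int\omega_s1_{\mathsf E_s}\,ds\le(1+o(1))\,1_{\{T\le t/\nu+h^{-4}\}} .
\end{equation}

\emph{An escape is counted at least once.} By (\ref{Hlin}), the conditional probability of tracking at a given $s$ is at most
\[
\exp\big\{-\big(S(t_0)-S(-t_0)-C\delta'\big)/h\big\}.
\]
The exponent is as close to $\Delta/h$, in relative terms, as we wish. Call a tracking episode at $s$ \emph{regular} if the following hold:
\begin{itemize}
\item $|Z-Z_-|\le\delta/2$ on $[s-t_1-1,s-t_0-1]$;
\item after time $s+t_0+1$, the noise is at most $\delta_2$ for a time $h^{-4}$, and the process exits the ball of radius $\delta/2$ about $Z_*$ within time $h^{-3}$.
\end{itemize}
By Lemma~\ref{lem:apriori}, (\ref{noise}) and the Markov property, irregularity costs a further factor $\e^{-c\delta_2^2/h}$. Take a union bound over the grid, and use Lemmas~\ref{lem:apriori}(a) and \ref{lem:LD}. With probability tending to one, the process stays in ${\mathcal K}_j$ until time $3h^{-4}$, it stays in $\{|Z|\le K\}$ until time $t/\nu$, and every attempt before $t/\nu$ is tracked by a regular episode.

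Suppose that this holds and that $T\le t/\nu$. Consider the episode $s$ of the last attempt. If its exit from the saddle were negative, the process would return to $Z_-$ and remain there for longer than $t_3$. There would then be a later attempt. So the exit is positive, and $q>0$ at the exit.

Since $\delta'\ll r(t_0)$, it follows that $\mathsf F_{s'}$ holds whenever $|s'-s|\le C\delta'$, for a large fixed $C$. By (\ref{gam}), $\gamma$ sweeps across $[-\delta',\delta']$ on this interval with slope $1+O(\delta')$. Thus, with probability tending to one,
\begin{equation}\label{lower}
\int\omega_s1_{\mathsf F_s}\,ds\ge(1-C\delta')\,1_{\{T\le t/\nu\}} .
\end{equation}

\emph{The law of $T_+$.} Take expectations in (\ref{upper}) and (\ref{lower}), and apply Proposition~\ref{prop:rate}. This gives
\[
(1-C\delta')\PP(\nu T\le t)-o(1)\le\int_0^t\PP(\nu T>t')\,dt'\le\PP(\nu T\le t+o(1))+o(1).
\]
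Since $\delta'$ is arbitrarily small, every subsequential limit $F_\infty$ of the distribution functions satisfies $F_\infty(t)=\int_0^t(1-F_\infty)$. Hence $\nu T$, and also $\nu T_+$, converges to a unit exponential variable.

\emph{The mean of $T_+$.} By Lemma~\ref{lem:apriori}(a),(c) and the limit just proved, $\PP(T_+>2/\nu)\le1/4$, uniformly for initial states in any bounded set. The drift of $Y+\theta A$ is $2f-X-A$, which implies $\E|Z_t|\le C_2+C\e^{-ct}|Z_0|$. Treating the cases $|Z_0|\le10C_2$ and $|Z_0|>10C_2$ separately, we find that for every initial state
\[
\E\big[4C_2+|Z_{2/\nu}|;\ T_+>2/\nu\big]\le\tfrac12\big(4C_2+|Z_0|\big).
\]
By iteration $\nu T_+$ has uniformly exponential tails. Therefore $\nu\E T_+\to1$.

\emph{The separatrix.} We have $T_\Gamma\le T_+$. With probability tending to one, $Z(T_\Gamma)$ is bounded and lies within $O(h)$ of $\Gamma$. Restart the clock there, and let $Z^0$ be the mean-field solution from a nearest point of $\Gamma$. By Lemma~\ref{lem:det}(a),(b), $Z^0$ comes near $Z_*$ in bounded time and never exits. It therefore converges to $Z_*$ at a uniform exponential rate.

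The martingale $\cM/\sqrt h$ has vanishing jumps, and by (\ref{intA}) its predictable variation is asymptotically deterministic. By the martingale central limit theorem, $(Z-Z^0)/\sqrt h$ converges along subsequences, at positive times, to a centered Gaussian solution ${\bf d}$ of the linearized equation. The coefficients of that equation converge exponentially, and its noise in the direction $\ell$ is nondegenerate. So $\e^{-\lambda t}\ell[{\bf d}_t]$ tends to a nondegenerate centered normal variable, while $\e^{-\lambda t}\Pi{\bf d}_t\to0$.

By (\ref{noise}), Lemma~\ref{lem:det}(c) applies at a large fixed time $t$, with $u=\sqrt h\,\e^{\lambda t/2}$, with probability close to one. Hence, within time $O(|\log h|)$, the process reaches the neighborhood of $Z_+$ or of $Z_-$, each with probability tending to $1/2$. The strong Markov property gives, for $\mu>0$,
\[
\frac1{1+\mu}=\E\e^{-\mu\nu T_\Gamma}\Big(\frac12+\frac1{2(1+\mu)}\Big)+o(1).
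\]
Thus $\E\e^{-\mu\nu T_\Gamma}\to2/(2+\mu)$, so $\nu T_\Gamma$ is asymptotically exponential with mean $1/2$. The means converge because $T_\Gamma\le T_+$. This proves Theorem~\ref{thm:main}.

\section{Discussion}

We have shown that the slow-synapse limit and the master equation limit are two ends of one escape law, whose small parameter is $h$. For one population satisfying (B), the barrier at any intermediate ratio of time constants is given by (\ref{intro2}). Every trial function $b$ provides a lower bound on it, which complements the upper bounds provided by trial paths. At fixed $N$ and $\tau_a$, slower synapses always raise the barrier.

The results also show that a separation of time scales is not enough to justify either reduction. When synapses are fast, neglecting them underestimates the switching time by the factor $\exp\{(1+o(1))N\Phi_\infty\tau/\tau_a\}$. When they are slow, (\ref{BN}) overestimates it by the factor $\exp\{(1+o(1))N\cE_2\tau_a/\tau\}$. In both cases the time constants must differ by a factor much larger than $N$.

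Three questions remain. The proof of uniqueness in \S3 uses $x$ as a monotone parameter along the optimal path, and we do not know which coupled networks satisfy (H2) and (H3). We have excluded limit cycles, which occur in excitatory--inhibitory networks. Finally, a hard cap on spike counts would change the variational problem if it became active along the optimal path, and we have not treated that model.

\end{document}
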